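# Counting the Unintended Stable Fixpoints Forced by Contraposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recurrent approximators of Killen and You let stable revision use the atoms that an earlier iteration found to be false. They were introduced to reason from a rule's false head to its body, and thereby to eliminate unintended stable fixpoints of hybrid MKNF knowledge bases. We show that these two aims conflict. Consider any recurrent approximator that keeps all three-valued models as stable fixpoints and whose increasing variant makes this inference. On certain normal logic programs with $n$ atoms, $O(n^2)$ rules and at most $n^2$ models, it must have $2^{n-O(n\log\log n/\log n)}$ consistent stable fixpoints that are not models. Fitting's approximator has none. The bound assumes nothing about running time, and for this number of models it is optimal up to the constant in the $O$-term. It follows from an exact description of the least set of stable fixpoints compatible with a given propagator. We also show that, on normal programs, two interleaved recurrent approximators can make the inference while each has exactly the models as its consistent stable fixpoints. With traditional approximators that keep the models, $n-2$ can be needed to make it at all.

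## 1 Introduction

Approximation fixpoint theory (AFT) describes a nonmonotonic semantics through the stable fixpoints of an operator called an approximator [3]. For a normal logic program, the consistent stable fixpoints of Fitting's approximator are exactly the three-valued stable models. For hybrid MKNF knowledge bases, which add an ontology to the rules, the approximators of Liu and You [15] can also have *unintended* stable fixpoints, which are consistent but are not models.

Killen and You [8, 9] propose to remove such fixpoints by giving the approximator a memory. A *recurrent approximator* receives the result of the previous iteration of stable revision, so it can derive falsity from falsity. Their approximator $\Phi$, which lifts an operator of Killen, Gao and You [7], uses this memory for contraposition: if a rule has a false head and all of its body is true except possibly for one positive atom, then that atom is false. They also attach to each recurrent approximator $o$ an *increasing variant* $o^+$, which can serve as the propagator of a solver such as that of Ji et al. [6]. Approximators with an extra parameter for negative information were proposed earlier by Liu et al. [13].

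How many unintended stable fixpoints can this method eliminate? The only limitation we know of in the literature comes from the NP-hardness of model existence [14], and it gives no count. In this work we show that contraposition itself creates unintended stable fixpoints, however it is implemented.

**Example 1.** Take an empty ontology and the following rules for $i=1,2,3$, where $j$ and $k$ are the other two indices.

$$1.\ \ \mathbf{K}a_i\leftarrow \mathbf{not}\,a_j,\ \mathbf{not}\,a_k.\qquad 2.\ \ \mathbf{K}b_i\leftarrow \mathbf{K}a_i.\qquad 3.\ \ \mathbf{K}a_i\leftarrow \mathbf{K}b_i.$$

There are four models. One leaves every atom undefined. Each of the others makes one pair $a_i,b_i$ true and the remaining atoms false.

Let $x$ make $a_3$ and $b_3$ false and leave the other atoms undefined. This is not a model, because rule 1 for $i=3$ has a false head and an undefined body. However, $x$ is exactly what two of the models have in common, so an approximator that keeps those models cannot add information to it. An approximator that performs contraposition cannot remove information from it either. The remembered falsity of $b_3$ keeps $a_3$ false, and that of $a_3$ keeps $b_3$ false. Thus $x$ is a stable fixpoint.

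We call an approximator *faithful* if every model is one of its stable fixpoints. We call it *contrapositive* if its increasing variant never stops at a consistent approximation to which contraposition could add a false atom. This requirement is weak. It allows the inference to take many iterations, and it does not ask the approximator to be as precise as $\Phi$. Our contributions, all for finite ground knowledge bases, are the following.

- Among the recurrent approximators with a given propagator, one has a least set of stable fixpoints, which we describe exactly (Theorem 4.3). This gives an optimal replacement for $\Phi$ with the same propagator, at polynomial overhead (Corollary 5.4). We also characterize the propagators that need no memory (Theorem 4.4).
- We bound the worst-case number of unintended stable fixpoints of the *best* faithful contrapositive approximator (Theorem 6.2). With $m\ge2$ models and enough atoms, it is exactly $2^m-m-1$. With $n$ atoms and at most $n2^k$ models, it is $2^{n-\Theta(n\log k/k)}$, for $k$ between a constant and $\sqrt n$.
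- Unless $\mathrm P=\mathrm{NP}$, faithful contrapositive approximators that run in polynomial time have $2^{n-o(n)}$ unintended stable fixpoints on infinitely many programs with a single model (Theorem 6.6).
- On normal programs, two interleaved recurrent approximators avoid the cost altogether. Without memory, $n$ faithful approximators always suffice for contraposition, and $n-2$ can be necessary (Theorem 7.1).

Sections 2 and 3 fix notation and recall recurrent approximators. Section 4 relates propagators to stable fixpoints. Section 5 turns to hybrid MKNF, Section 6 contains the bounds, and Section 7 treats interleaving. The proofs are in Appendix A.

## 2 Preliminaries

Throughout, $\Sigma$ is a finite nonempty set of atoms. We write $X^c$ for $\Sigma\setminus X$ and $X+a$ for $X\cup\{a\}$. Subscripts select components of tuples, and logarithms have base 2. A monotone function $f$ on $\wp(\Sigma)$ has a least fixpoint $\mathbf{lfp}\,f$, which is also the least $X$ with $f(X)\subseteq X$.

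An *approximation* is a pair $(T,P)$ of subsets of $\Sigma$. The atoms of $T$ are true and those outside $P$ are false. It is *consistent* if $T\subseteq P$. The precision ordering and its meet are

$$(T,P)\preceq(T',P')\iff T\subseteq T'\text{ and }P'\subseteq P,\qquad (T,P)\wedge(T',P')=(T\cap T',\,P\cup P').$$

A *closure system* is a set $\mathcal C$ of approximations closed under meets, including the empty meet $(\Sigma,\emptyset)$. Its *propagator* $c$ maps $x$ to the least $y\in\mathcal C$ with $x\preceq y$. The propagator is monotone and its fixpoints are the members of $\mathcal C$, so each determines the other.

## 3 Approximators

We use the definitions of Killen and You [8], which require neither symmetry nor exactness. Quadruples of subsets of $\Sigma$ are ordered by putting $(T,F,U,P)\preceq(T',F',U',P')$ when $T\subseteq T'$, $F\subseteq F'$, $U'\subseteq U$ and $P'\subseteq P$.

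**Definition 3.1.** A *recurrent approximator* is a monotone operator $o$ on quadruples with $o(T,F,U,P)_{2,3}=(P^c,T^c)$. It is *traditional* if it does not depend on $F$ and $U$.

After the two inner components are substituted, stable revision reads

$$S(o)(T,F,U,P)=\big(\mathbf{lfp}\,o(\cdot,P^c,U,P)_1,\ P^c,\ T^c,\ \mathbf{lfp}\,o(T,F,T^c,\cdot)_4\big).$$

Every fixpoint of $S(o)$ has the form $(T,P^c,T^c,P)$, and we identify this quadruple with $(T,P)$. For $x=(T,P)$ put

$$\mathit{low}_x(X)=o(X,P^c,T^c,P)_1,\qquad \mathit{up}_x(Y)=o(T,P^c,T^c,Y)_4 .$$

Then $x$ is a *stable fixpoint* of $o$ iff $T=\mathbf{lfp}\,\mathit{low}_x$ and $P=\mathbf{lfp}\,\mathit{up}_x$. For traditional approximators this is the usual notion.

**Definition 3.2.** The *increasing variant* of $o$ is the recurrent approximator given by

$$o^+(T,F,U,P)_{1,4}=\big(o(T,F,U,P)_1\cup U^c,\ \ o(T,F,U,P)_4\setminus F\big).$$

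We call the stable fixpoints of $o^+$ the *$o$-closed* approximations and denote their set by $\mathrm{Cl}(o)$.

Iterating $S(o^+)$ from an approximation $x$ gives an increasing sequence that ends at the least $o$-closed approximation above $x$. This takes polynomially many evaluations of $o$. We call the resulting map the *propagator of $o$*.

## 4 Critical Approximations

Different approximators can have the same propagator and different stable fixpoints. We now determine which stable fixpoints the propagator dictates.

**Lemma 4.1.** Let $o$ be a recurrent approximator.

1. $\mathrm{Cl}(o)$ is a closure system that contains every stable fixpoint of $o$.
2. If $x=(T,P)$ is $o$-closed, then $P\subseteq \mathit{up}_x(P)$, and $(T,P+a)$ is $o$-closed for every $a\in \mathit{up}_x(P)$.
3. If $x=(T,P)$ is $o$-closed and $T_0=\mathbf{lfp}\,\mathit{low}_x$, then $T_0\subseteq T$ and $(T_0,P)$ is $o$-closed.

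Part 2 says that stable revision can retract the falsity of an atom only if that atom can be retracted on its own. This suggests the following notion.

**Definition 4.2.** A member $(T,P)$ of a closure system $\mathcal C$ is *critical* if $(T',P)\notin\mathcal C$ for all $T'\subsetneq T$, and $(T,P+a)\notin\mathcal C$ for all $a\notin P$.

In a critical approximation, the falsity of each false atom follows from the remaining information. The notion is analogous to that of a cyclic flat of a matroid [2].

**Theorem 4.3.** Let $\mathcal C$ be a closure system with propagator $c$.

1. If $\mathrm{Cl}(o)=\mathcal C$, then every critical member of $\mathcal C$ is a stable fixpoint of $o$.
2. The recurrent approximator defined by
$$o_{\mathcal C}(T,F,U,P)_{1,4}=\big(c(T,P)_1,\ \ \{a\mid a\in c(T,F^c+a)_2\}\big)$$
satisfies $\mathrm{Cl}(o_{\mathcal C})=\mathcal C$, and its stable fixpoints are exactly the critical members of $\mathcal C$.

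In particular, recurrent approximators realize every propagator. Traditional approximators do not. Their limit is a form of the augmentation axiom for antimatroids [11].

**Theorem 4.4.** A closure system $\mathcal C$ equals $\mathrm{Cl}(o)$ for some traditional approximator $o$ iff the following holds. For every $(T,P)\in\mathcal C$ and every $Y\subsetneq P$, there is an atom $a\in P\setminus Y$ such that

$$(T',P'+a)\in\mathcal C\quad\text{for all }(T',P')\in\mathcal C\text{ with }(T',P')\preceq(T,Y).\tag{1}$$

## 5 Hybrid MKNF Knowledge Bases

A normal hybrid MKNF knowledge base $\mathcal K$ consists of a first-order ontology $\mathcal O$ and a set of rules [16], which we take to be finite and ground. From now on we omit the modal operator $\mathbf K$ and write a rule as $h\leftarrow A,\ \mathbf{not}\,B$, where $A$ and $B$ are sets of atoms. We let $\Sigma$ be the set of atoms in the rules and put $\mathsf{OB}_X=\mathcal O\cup X$. A *program* is a knowledge base with an empty ontology. Define

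$$\mathit{add}(X,Y)=\{a\in\Sigma\mid \mathsf{OB}_X\models a\}\cup\{h\mid (h\leftarrow A,\mathbf{not}\,B)\text{ is a rule},\ A\subseteq X,\ B\cap Y=\emptyset\}$$

and $\Gamma(Y)=\mathbf{lfp}\,\mathit{add}(\cdot,Y)$. The function $\Gamma$ is antitone.

By a *model* we mean the approximation induced by a three-valued MKNF model in the sense of Knorr et al. [10]. All we need about this semantics is the following characterization.

**Fact 5.1 (Liu and You [14, 15]).** $(T,P)$ is a model iff $T\subseteq P$, $T=\Gamma(P)$, $P=\Gamma(T)$ and $\mathsf{OB}_P$ is satisfiable.

Liu and You state the last two conditions as $P=\Gamma'(T)$ and satisfiability of $\mathsf{OB}_{\Gamma(T)}$, where $\Gamma'(T)$ skips the rule heads that $\mathsf{OB}_T$ refutes. In either form, $T\subseteq\Gamma(T)$ and $\mathsf{OB}_{\Gamma(T)}$ is satisfiable. Hence nothing is skipped, and the two forms agree.

**Definition 5.2.** A recurrent approximator is *faithful* for $\mathcal K$ if every model is one of its stable fixpoints. A stable fixpoint is *unintended* if it is consistent and is not a model.

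**Definition 5.3.** A rule $h\leftarrow A,\mathbf{not}\,B$ *blocks* the atom $a$ at $(T,F)$ if

$$a\in A,\qquad A\setminus\{a\}\subseteq T,\qquad B+h\subseteq F.$$

An approximation $(T,P)$ is *unblocked* if no rule blocks an atom of $P$ at $(T,P^c)$. A recurrent approximator $o$ is *contrapositive* for $\mathcal K$ if every consistent $o$-closed approximation is unblocked.

The approximator of Killen and You [8] has the form

$$\Phi(T,F,U,P)_{1,4}=\big(\mathit{add}(T,P),\ \ \mathit{add}(P,T)\setminus E(T,F,U,P)\big).$$

The set $E(T,F,U,P)$ depends on a parameter called a filter, but through their function $\mathit{extract}_1$ it always contains the atoms blocked at $(T,F)$. By Lemma 4.1(2), $\Phi$ is contrapositive for every filter. So is every approximator whose propagator is at least as precise as that of $\Phi$.

Example 1 therefore affects the characterization theorem in Section 6 of [8]. That theorem identifies the models with the consistent stable fixpoints of $\Phi$ that pass a satisfiability test, and the test always succeeds when the ontology is empty. It cannot hold as stated, either for $\Phi$ or for any contrapositive replacement.

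Some unintended stable fixpoints of $\Phi$ can nevertheless be removed without weakening its propagator.

**Corollary 5.4.** Let $\Phi^\circ=o_{\mathrm{Cl}(\Phi)}$. It has the same propagator and the same least stable fixpoint as $\Phi$. Each of its stable fixpoints is a stable fixpoint of every recurrent approximator with that propagator. It is faithful whenever $\Phi$ is, and it is computable in polynomial time whenever $\Phi$ is.

**Example 2.** Take the rule $e\leftarrow\mathbf{not}\,e$ and the rules $d_i\leftarrow\mathbf{not}\,e$ and $d_i\leftarrow d_i$ for $1\le i<n$. The only model is $(\emptyset,\Sigma)$. A false $d_i$ blocks itself, so the consistent stable fixpoints of $\Phi$ are the $2^{n-1}$ approximations $(\emptyset,P)$ with $e\in P$. Only the model is critical, so $\Phi^\circ$ has no unintended stable fixpoints.

## 6 Unavoidable Stable Fixpoints

We now allow the propagator to vary as well. Let $\mathcal M$ be the closure system consisting of all meets of models of $\mathcal K$. In the spirit of ultimate approximation [4], it gives the most precise propagator that a faithful approximator can have.

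**Proposition 6.1.** Every member of $\mathcal M$ is unblocked, and $\mathcal M\subseteq\mathrm{Cl}(o)$ for every faithful $o$. The approximator $o_{\mathcal M}$ is faithful and contrapositive.

Let $u(\mathcal K)$ be the least number of unintended stable fixpoints of a faithful contrapositive recurrent approximator for $\mathcal K$. The approximator may be tailored to $\mathcal K$ and may be arbitrarily expensive. Let $u(n,m)$ be the maximum of $u(\mathcal K)$ over knowledge bases with at most $n$ atoms and at most $m$ models.

**Theorem 6.2.**

1. If $m\ge2$ and $n\ge 2m$, then $u(n,m)=2^m-m-1$.
2. There are constants $\gamma>0$ and $k_0$ such that, for all integers $n$ and $k$ with $k_0\le k\le\sqrt n$,
$$2^{\,n-3n\log k/k}\ \le\ u(n,n2^k)\ \le\ 2^{\,n-\gamma n\log k/k}.$$
The lower bound is witnessed by a program with $O(n2^k)$ rules.
3. With no limit on the number of models, $\Omega(2^n/n^{3/2})\le u(n,\infty)\le2^n$. The lower bound is again witnessed by a program.

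Taking $k=\lfloor\log n\rfloor$ and $k=\lceil\log n\rceil$ gives $u(n,n^2)=2^{n-\Theta(n\log\log n/\log n)}$. All three upper bounds hold for $o_{\mathcal M}$. So, to the accuracy of the theorem, contraposition alone costs as much in the worst case as complete propagation.

The lower bounds come from a single construction, which generalizes the idea of Example 1.

**Definition 6.3.** An *isolated union* of a set family $\mathcal H$ is a union $P$ of members of $\mathcal H$ such that $|H\setminus P|\neq1$ for all $H\in\mathcal H$.

Let $\mathcal H$ be a family of at least two sets, none containing another. Let $\Sigma=\bigcup\mathcal H$ be partitioned into *groups* so that each member of $\mathcal H$ lies within one group. The program $\mathcal K_{\mathcal H}$ has two kinds of rules.

- *Selection rules.* For $H\in\mathcal H$ and $a\in H$, it has the rule $a\leftarrow\mathbf{not}\,(\Sigma\setminus H)$.
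- *Check rules.* Let $W$ be a group, let $a\in W$, and let $B\subseteq W\setminus\{a\}$ meet every member of $\mathcal H$ that contains $a$. Then $B$ is nonempty, and the program has the rule $h\leftarrow a,\ \mathbf{not}\,B$ for one arbitrarily chosen $h\in B$.

The selection rules are the standard way to make an antichain into the stable models of a program. The check rules leave the models unchanged, but they let false atoms support one another.

**Lemma 6.4.** Let $P$ be an isolated union of $\mathcal H$.

1. The models of $\mathcal K_{\mathcal H}$ are $(\emptyset,\Sigma)$ and the pairs $(H,H)$ with $H\in\mathcal H$.
2. For every $a\in\Sigma\setminus P$, some check rule blocks $a$ at $(\emptyset,\Sigma\setminus(P+a))$.
3. If $P$ meets at least two groups, then $(\emptyset,P)$ is a stable fixpoint of every contrapositive recurrent approximator that has all the pairs $(H,H)$ as stable fixpoints.

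To obtain many isolated unions from few sets, we place a constant-weight code of Graham and Sloane [5] in each group. The next lemma shows that no family does much better. Its proof adapts the coding idea of Paturi, Pudlák and Zane [17] and the width reduction of Schuler [19]. The factor $\log k$ is gained because each isolated union can be recovered from many of its subsets.

**Lemma 6.5.** Let $k\ge1$ be an integer and let $\delta=\log(16k)/(128k)$. A family of at most $n2^k$ subsets of an $n$-element set has at most
$$(16k+1)\,\exp(n2^{-k})\,2^{(1-\delta)n}$$
isolated unions.

**Remark 1.** Additional memory in the form of auxiliary atoms does not help. Let $o$ be contrapositive over a finite set $\Sigma'\supseteq\Sigma$, and let each $(H,H)$ be the restriction to $\Sigma$ of a consistent stable fixpoint. For $P$ as in Lemma 6.4(3), a meet of these fixpoints is consistent, is $o$-closed and restricts to $(\emptyset,P)$. A $\preceq$-minimal approximation with these three properties is critical, by minimality and Lemma 6.4(2). By Theorem 4.3 it is a stable fixpoint.

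If $\mathcal K$ has a single model, then $o_{\mathcal M}$ has no unintended stable fixpoints. Efficient approximators can be very far from this optimum.

**Theorem 6.6.** Assume $\mathrm P\ne\mathrm{NP}$. Suppose each program $\mathcal K$ is assigned a faithful contrapositive recurrent approximator $o^{\mathcal K}$, and one algorithm computes $o^{\mathcal K}(T,F,U,P)$ from $\mathcal K$ and $(T,F,U,P)$ in polynomial time. Then, for infinitely many $n$, there is a program $\mathcal K$ with $n$ atoms, size polynomial in $n$ and exactly one model on which $o^{\mathcal K}$ has at least $2^{n-O(n\log\log n/\log n)}$ unintended stable fixpoints.

## 7 Interleaved Approximators

A solver may interleave several propagators until none of them changes the current approximation. The result is their least common fixpoint above the starting point [1]. We therefore call a set of approximators *jointly contrapositive* if every consistent approximation that is closed for all of them is unblocked.

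**Theorem 7.1.**

1. Every knowledge base has two faithful recurrent approximators that are jointly contrapositive, such that a consistent stable fixpoint $(T,P)$ of either one is a model iff $\mathsf{OB}_P$ is satisfiable. For a program, neither has an unintended stable fixpoint.
2. Every knowledge base with $n$ atoms has a jointly contrapositive set of at most $n$ faithful traditional approximators.
3. For every $n\ge4$, there is a program with $n$ atoms for which every jointly contrapositive set of faithful traditional approximators has at least $n-2$ members.

The approximators in parts 1 and 2 run in polynomial time if entailment from the ontology does.

In part 1, we order the atoms. One approximator passes falsity only upward in this order and the other only downward, so neither can close a cycle like that of Example 1. Part 3 confirms and quantifies the view of Killen and You that contraposition lies beyond a traditional approximator, and it holds without any bound on running time.

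## 8 Summary

The propagator of a recurrent approximator determines a least possible set of stable fixpoints, namely its critical approximations. Counting these shows that a single faithful approximator pays for contraposition with exponentially many unintended stable fixpoints in the worst case. This happens even for programs, where Fitting's approximator has none. The cost can be minimized for a fixed propagator, and for programs it disappears when the inference is divided between two recurrent approximators.

Our lower bounds concern the set of all stable fixpoints. They do not diminish the value of contraposition for making the least stable fixpoint more precise.

## 9 Future Work

We have not determined the best constant in Theorem 6.2(2), and a polynomial gap remains in Theorem 6.2(3). Leader and Long [12] show that a family of subsets of an $n$-element set with no two members satisfying $|P\setminus P'|=1$ has size $O(2^n/n^{3/2})$. The second components of critical approximations with a common first component form such a family. Any improvement of our lower bound in part 3 must therefore use many different sets of true atoms. It would also be useful to find the corresponding bounds for rules of bounded length.

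## A Appendix: Proofs

The functions $\mathit{low}_x$ and $\mathit{up}_x$ are monotone. Monotonicity of $o$ also gives, for all $X$ and $Y$,

$$x\preceq x'\ \Longrightarrow\ \mathit{low}_x(X)\subseteq \mathit{low}_{x'}(X)\ \text{ and }\ \mathit{up}_{x'}(Y)\subseteq \mathit{up}_x(Y).\tag{2}$$

By Definition 3.2, $x=(T,P)$ is $o$-closed iff $T$ is the least fixpoint of $X\mapsto T\cup \mathit{low}_x(X)$ and $P$ is the least fixpoint of $Y\mapsto P\cap \mathit{up}_x(Y)$. These two conditions are equivalent, respectively, to the following.

- **(C1)** $\mathit{low}_x(T)\subseteq T$.
- **(C2)** For every $Y\subsetneq P$, the set $\mathit{up}_x(Y)$ meets $P\setminus Y$.

### Proof of Lemma 4.1

(1) A stable fixpoint $x=(T,P)$ clearly satisfies (C1). If $Y\subsetneq P$, then $\mathit{up}_x(Y)\subseteq P$, and $\mathit{up}_x(Y)\not\subseteq Y$ because $P=\mathbf{lfp}\,\mathit{up}_x$. This gives (C2).

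The pair $(\Sigma,\emptyset)$ is trivially closed. Let $x=(T,P)$ be the meet of closed approximations $x_i=(T_i,P_i)$, $i=1,2$. By (2), $\mathit{low}_x(T)\subseteq \mathit{low}_{x_i}(T_i)\subseteq T_i$ for both $i$, so (C1) holds. If $Y\subsetneq P$, choose $i$ with $P_i\not\subseteq Y$. Then $\mathit{up}_{x_i}(Y\cap P_i)$ meets $P_i\setminus Y$ and is contained in $\mathit{up}_x(Y)$, so (C2) holds.

(2) The inclusion follows from $P=P\cap \mathit{up}_x(P)$. Let $a\in \mathit{up}_x(P)\setminus P$ and $y=(T,P+a)$. Since $y\preceq x$, (C1) holds for $y$. Let $Y\subsetneq P+a$. If $P\not\subseteq Y$, then $\mathit{up}_y(Y)$ contains $\mathit{up}_x(Y\cap P)$, which meets $P\setminus Y$. Otherwise $Y=P$ and $a\in \mathit{up}_y(Y)$. So (C2) holds for $y$.

(3) Condition (C1) gives $T_0\subseteq T$, so $y=(T_0,P)\preceq x$. By (2), $\mathit{low}_y(T_0)\subseteq \mathit{low}_x(T_0)=T_0$, and (C2) passes from $x$ to $y$. ∎

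### Proof of Theorem 4.3

(1) Let $x=(T,P)$ be critical. Lemma 4.1(3) gives $\mathbf{lfp}\,\mathit{low}_x=T$, and Lemma 4.1(2) gives $\mathit{up}_x(P)=P$. By (C2), no proper subset of $P$ is a fixpoint of $\mathit{up}_x$. Hence $P=\mathbf{lfp}\,\mathit{up}_x$.

(2) The operator $o_{\mathcal C}$ is monotone because $c$ is. For $x=(T,P)$ we have $\mathit{low}_x(X)=c(X,P)_1$, and $\mathit{up}_x$ is constant with value
$$D=\{a\mid a\in c(T,P+a)_2\}.$$
Condition (C1) says that $c(x)_1\subseteq T$. Condition (C2) says that $P\subseteq D$, that is, $P\subseteq c(x)_2$. Together they say that $c(x)=x$. Hence $\mathrm{Cl}(o_{\mathcal C})=\mathcal C$, and all critical members are stable by part 1.

Conversely, let $x$ be stable. Then $x\in\mathcal C$ and $D=P$. If $(T',P)\in\mathcal C$, then $T'$ is a fixpoint of $\mathit{low}_x$, so $T\subseteq T'$. If $(T,P+a)\in\mathcal C$, then $a\in D=P$. Thus $x$ is critical. ∎

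### Proof of Theorem 4.4

We omit the two unused arguments of a traditional approximator, so that $\mathit{up}_{(T,P)}(Y)=o(T,Y)_4$.

($\Rightarrow$) By (C2), choose $a\in o(T,Y)_4\cap(P\setminus Y)$. If $(T',P')\in\mathcal C$ and $(T',P')\preceq(T,Y)$, then $a\in o(T',P')_4$ by monotonicity. Lemma 4.1(2) gives $(T',P'+a)\in\mathcal C$.

($\Leftarrow$) Let $c$ be the propagator of $\mathcal C$. Put $o(T,Y)_1=c(T,Y)_1$, and let $o(T,Y)_4$ be the set of all $a\in\Sigma$ that satisfy (1). A more precise $(T,Y)$ imposes more conditions in (1), so $o$ is monotone. Each member of $\mathcal C$ satisfies (C1), and it satisfies (C2) by hypothesis.

Conversely, let $(T,P)$ be $o$-closed. By (C1), $c(T,P)=(T,Y)$ for some $Y\subseteq P$. Suppose $Y\neq P$. By (C2), some $a\in P\setminus Y$ satisfies (1), so $(T,Y+a)\in\mathcal C$. This pair lies above $(T,P)$ and strictly below $c(T,P)$, a contradiction. Hence $(T,P)\in\mathcal C$. ∎

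### Proofs of Corollary 5.4 and Proposition 6.1

Both proofs use the following observation. Suppose that every member $(T',P')$ of a closure system $\mathcal C$ satisfies
$$\Gamma(P')\subseteq T'\quad\text{and}\quad P'\subseteq\Gamma(T').\tag{3}$$
Then every model $(T,P)$ in $\mathcal C$ is critical. Indeed, $(T',P)\in\mathcal C$ implies $T=\Gamma(P)\subseteq T'$, and $(T,P')\in\mathcal C$ implies $P'\subseteq\Gamma(T)=P$.

*Corollary 5.4.* The claims about the propagator and the set of stable fixpoints are Theorem 4.3. The least member of $\mathrm{Cl}(\Phi)$ is critical, so by Lemma 4.1(1) it is the least stable fixpoint of both approximators. Evaluating $\Phi^\circ$ takes $|\Sigma|+1$ calls to the propagator of $\Phi$.

If $x=(T',P')$ is $\Phi$-closed, then $\mathit{add}(T',P')\subseteq T'$ and $P'\subseteq\mathbf{lfp}\,\mathit{up}_x\subseteq\mathbf{lfp}\,\mathit{add}(\cdot,T')$. This gives (3). If $\Phi$ is faithful, every model is $\Phi$-closed, hence critical, hence a stable fixpoint of $\Phi^\circ$.

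*Proposition 6.1.* Suppose $h\leftarrow A,\mathbf{not}\,B$ blocks an atom of $P$ at $(T,P^c)$, where $T\subseteq P=\Gamma(T)$. Then $A\subseteq P$ and $B\cap T=\emptyset$, so $h\in P$, a contradiction. Thus models are unblocked.

Now let $(T,P)$ be a meet of models, and let $a\in P$ be blocked at $(T,P^c)$. One of those models $(T',P')$ has $a\in P'$, and $a$ is still blocked at $(T',P'^c)$, which is impossible. So all members of $\mathcal M$ are unblocked, and $o_{\mathcal M}$ is contrapositive.

The inclusion $\mathcal M\subseteq\mathrm{Cl}(o)$ follows from Lemma 4.1(1). Finally, models satisfy (3), and meets preserve (3) because $\Gamma$ is antitone. Hence every model is critical in $\mathcal M$, and $o_{\mathcal M}$ is faithful. ∎

### Proof of Lemma 6.4

(1) No member of $\mathcal H$ equals $\Sigma$, so every rule has a nonempty negative body and $\Gamma(\Sigma)=\emptyset$. The selection rules give $\Gamma(\emptyset)=\Sigma$. Thus $(\emptyset,\Sigma)$ is a model, and it is the only one with no true atoms.

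Next consider $\Gamma(H)$ for $H\in\mathcal H$. A selection rule of $H'$ applies iff $H\subseteq H'$, that is, iff $H'=H$. A check rule whose positive body atom lies in $H$ does not apply, since its negative body meets $H$. So $\Gamma(H)=H$, and $(H,H)$ is a model.

Finally, let $(T,P)$ be a model with $T\ne\emptyset$. The first step in computing $T=\Gamma(P)$ must use a selection rule of some $H$. Then $P\subseteq H$, and all selection rules of $H$ apply. Hence $H\subseteq T\subseteq P\subseteq H$.

(2) Let $W$ be the group of $a$, and let $B=W\setminus(P+a)$. Since $P$ is isolated, every member containing $a$ has a second element outside $P$, and that element lies in $B$. So there is a check rule $h\leftarrow a,\mathbf{not}\,B$ with $h\in B$. It blocks $a$ as claimed.

(3) Let $o$ be such an approximator. The set $P$ contains two disjoint members of $\mathcal H$, so $(\emptyset,P)$ is the meet of the pairs $(H,H)$ with $H\subseteq P$. It is $o$-closed by Lemma 4.1(1). By part 2, no $(\emptyset,P+a)$ with $a\notin P$ is $o$-closed. So $(\emptyset,P)$ is critical in $\mathrm{Cl}(o)$, and Theorem 4.3(1) applies. ∎

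### Proof of Lemma 6.5

Put $w=4k$, so that $\delta=\log(4w)/(32w)\le1/16$.

*Step 1: small sets.* We show that a family $\mathcal G$ of sets of size at most $w$, on a ground set of $v$ elements, has at most $(4w+1)2^{(1-\delta)v}$ isolated unions.

For each isolated union $P$ and each $p\in P$, fix $G_p\in\mathcal G$ with $p\in G_p\subseteq P$. Form a graph on $P$ by joining each $p$ to the other elements of $G_p$. Let $R$ be an independent set of this graph, and let $Q=P\setminus R$. Then
$$P=Q\cup\{p\mid G\setminus Q=\{p\}\text{ for some }G\in\mathcal G\}.$$
The inclusion $\subseteq$ holds because $G_p\setminus Q=\{p\}$ for $p\in R$. The inclusion $\supseteq$ holds because $G\setminus Q=\{p\}$ with $p\notin P$ would give $|G\setminus P|=1$. Thus $Q$ determines $P$ and $R$, and there are at most $2^v$ pairs $(P,R)$.

The graph has at most $(w-1)|P|$ edges, so at least $|P|/2$ of its vertices have degree below $4w$. Let $r=\lfloor|P|/(8w)\rfloor$, and choose $r$ pairwise nonadjacent vertices of degree below $4w$, one at a time. After $i$ choices, at least $4w(r-i)$ candidates remain. This gives at least $(4w)^r\,r!$ sequences, and hence at least $(4w)^r$ independent sets.

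If $|P|\ge v/4$, then $(4w)^r\ge2^{\delta v}/(4w)$. So there are at most $4w\,2^{(1-\delta)v}$ isolated unions of size at least $v/4$. By the entropy bound on binomial sums, there are at most $2^{0.82v}\le2^{(1-\delta)v}$ smaller sets. This completes Step 1.

*Step 2: arbitrary sets.* Let $\mathcal H$ have $m\le n2^k$ members, and let $P$ be an isolated union. Start with $Z=\emptyset$. While some member $H\subseteq P$ has $|H\setminus Z|>w$, replace $Z$ by $Z\cup H$. If this stops after $j$ steps, then $Z$ is a union of $j$ members and $|Z|\ge jw$.

At that point $P\setminus Z$ is a union of members of
$$\mathcal G_Z=\{H\setminus Z\mid H\in\mathcal H,\ |H\setminus Z|\le w\}.$$
It is isolated because $(H\setminus Z)\setminus(P\setminus Z)=H\setminus P$. The family $\mathcal G_Z$ depends only on $Z$ and has a ground set of at most $n-jw$ elements. By Step 1, the number of isolated unions of $\mathcal H$ is at most
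$$\sum_{j}\binom mj(4w+1)\,2^{(1-\delta)(n-jw)}=(4w+1)\,2^{(1-\delta)n}\big(1+2^{-(1-\delta)w}\big)^m .$$
Since $(1-\delta)w\ge2k$, the last factor is at most $\exp(m2^{-2k})\le\exp(n2^{-k})$. ∎

### Proof of Theorem 6.2

*Lower bound in part 1.* Let $\mathcal H$ consist of $m$ disjoint two-element sets, each forming its own group. Add to $\mathcal K_{\mathcal H}$ the ontology $\neg(a\wedge a')$, where $a$ and $a'$ lie in different groups.

If $P$ contains both atoms, then $\mathsf{OB}_P$ is unsatisfiable. Otherwise the ontology does not affect $\mathit{add}(X,Y)$ for $X\subseteq P$. By Fact 5.1 and Lemma 6.4(1), the models are therefore exactly the $m$ pairs $(H,H)$. Being contrapositive depends only on the rules, so Lemma 6.4(3) still applies. Each of the $2^m-m-1$ unions of at least two members is isolated and gives an unintended stable fixpoint.

*Lower bound in part 2.* Let $4\le k\le\sqrt n$. Classify the $\lfloor k/2\rfloor$-element subsets of $\{1,\dots,k\}$ by their sum modulo $k$, and let $\mathcal G_k$ be a largest class [5]. Exchanging one element changes the sum modulo $k$, so $|G\setminus G'|\neq1$ for all $G,G'\in\mathcal G_k$. Moreover,
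$$|\mathcal G_k|\ \ge\ \frac1k\binom{k}{\lfloor k/2\rfloor}\ \ge\ \frac{2^k}{(k+1)^2},$$
and the first inequality shows that $|\mathcal G_k|\ge2$.

Let $\mathcal H_{n,k}$ consist of $b=\lfloor n/k\rfloor\ge2$ copies of $\mathcal G_k$ on disjoint sets of atoms, with one group for each copy. The resulting program has at most $n$ atoms, at most $2n2^k$ rules, and $b|\mathcal G_k|+1\le n2^k$ models.

Choose one member from each copy, and let $P$ be their union. Then $P$ is isolated, meets every group, and differs from $\Sigma$. By Lemma 6.4, $(\emptyset,P)$ is an unintended stable fixpoint of every faithful contrapositive approximator. There are $|\mathcal G_k|^b$ such sets. Using $k\le n/k$ and $2(k+1)^2\le k^3$, we obtain
$$\log|\mathcal G_k|^b\ \ge\ n-k-\frac{2n}{k}\log(k+1)\ \ge\ n-\frac{3n\log k}{k}.\tag{4}$$

*Lower bound in part 3.* Let $n\ge5$. Use one group that carries $\mathcal G_{n-1}$, and a second group $\{z\}$ that is itself a member of the family. The sets $G+z$ with $G\in\mathcal G_{n-1}$ are isolated unions, meet both groups, and differ from $\Sigma$. There are $\Omega(2^n/n^{3/2})$ of them.

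*Upper bounds.* By Proposition 6.1 and Theorem 4.3, it suffices to count the consistent critical members of $\mathcal M$. Each is the meet of a nonempty set of models, and an unintended one needs at least two. This gives the bound $2^m-m-1$ in part 1.

If $(T,P)$ and $(T',P)$ are both critical, then $(T\cap T',P)\in\mathcal M$ forces $T=T'$. So a critical member is determined by $P$, which gives the bound $2^n$ in part 3.

For part 2, put $m=n2^k$ and let $N$ be the bound of Lemma 6.5. We claim that at most $N$ critical members share a first component $T$. Let
$$\mathcal H_T=\{P'\mid (T',P')\text{ is a model and }T\subseteq T'\}.$$
If $(T,P)$ is critical, then $P$ is a union of members of $\mathcal H_T$. If a model $(T',P')$ with $T\subseteq T'$ had $P'\setminus P=\{a\}$, then $(T,P+a)=(T,P)\wedge(T',P')$ would lie in $\mathcal M$. So $P$ is an isolated union of $\mathcal H_T$, and the claim follows.

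Define $L$ by $2^L=\sqrt{2^n/N}$. Every consistent critical member $(T,P)$ lies below some model $(T',P')$, and then $T\subseteq P'\subseteq P$.

- If $|P'|\ge L$, there are at most $m2^{n-L}$ possibilities for $P$, and $P$ determines $T$.
- If $|P'|<L$, there are at most $m2^L$ possibilities for $T$, each with at most $N$ possibilities for $P$.

The total is at most $2m\sqrt{2^nN}$. Therefore
$$\log u(n,n2^k)\ \le\ n-\frac{n\log(16k)}{256k}+\Big(1+k+\log n+\log(16k+1)+n2^{-k}\Big).$$
For $k\le\sqrt n$, the bracket is $O(n/k)$ with an absolute constant. The upper bound follows with $\gamma=1/300$ once $k_0$ is large enough. ∎

### Proof of Theorem 6.6

Consider nonempty 3-CNF formulas that contain, with each clause, the clause of its complementary literals. Their satisfiability problem is not-all-equal 3-SAT, which is NP-complete [18]. The complement of a satisfying assignment of such a formula is again satisfying.

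Let $\varphi$ be such a formula, of length $s\ge4$. Put $n_0=s^2$, $k=\lfloor\log n_0\rfloor$, $\mathcal H=\mathcal H_{n_0,k}$ and $\Sigma_0=\bigcup\mathcal H$. Introduce a new atom $g$ and a set $\Lambda$ of new atoms, one for each of the two literals of each variable. Extend $\mathcal K_{\mathcal H}$ to a program $\mathcal K$ with the rules

- $l\leftarrow\mathbf{not}\,\bar l$ for each $l\in\Lambda$, where $\bar l$ is the complementary literal;
- $g\leftarrow\mathbf{not}\,C$ for each clause $C$, viewed as a subset of $\Lambda$;
- $a\leftarrow g$ for each $a\in\Sigma_0\cup\Lambda$.

The construction takes polynomial time. Let $\Sigma$ be the set of all atoms of $\mathcal K$, and write $o$ for $o^{\mathcal K}$.

*The models.* Every rule with an empty positive body has a nonempty negative body, so $\Gamma(\Sigma)=\emptyset$. Also $\Gamma(\emptyset)=\Sigma$, so $(\emptyset,\Sigma)$ is a model. Any model $(T,P)$ with $g\in P$ has $P=\Sigma$ and equals this one.

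In a model with $g\notin P$, every clause meets $T$. Each $l\in T\cap\Lambda$ must be derived by $l\leftarrow\mathbf{not}\,\bar l$, so $\bar l\notin T$. Hence $\varphi$ is satisfiable. It follows that $\mathcal K$ has exactly one model when $\varphi$ is unsatisfiable.

If $\alpha\subseteq\Lambda$ is the set of true literals of a satisfying assignment and $H\in\mathcal H$, then $\Gamma(H\cup\alpha)=H\cup\alpha$. So $(H\cup\alpha,H\cup\alpha)$ is a model. Its meet with the corresponding model for the complementary assignment is $(H,H\cup\Lambda)$.

*A test.* Say that $\varphi$ *passes* if $(H,H\cup\Lambda)$ is $o$-closed for every $H\in\mathcal H$. This can be decided in polynomial time. Every satisfiable formula passes, by faithfulness and Lemma 4.1(1). Since $\mathrm P\ne\mathrm{NP}$, unsatisfiable formulas of unbounded length must pass as well.

*The count.* Let $\varphi$ be an unsatisfiable formula that passes. Let $P\subsetneq\Sigma_0$ be a union of one member of $\mathcal H$ from each group. Then $(\emptyset,P\cup\Lambda)$ is a meet of pairs $(H,H\cup\Lambda)$, so it is $o$-closed.

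Adding any further atom to its second component gives a consistent approximation that is not unblocked. For an atom of $\Sigma_0\setminus P$, this is Lemma 6.4(2). The atom $g$ is blocked by the rule $a\leftarrow g$ for any $a\in\Sigma_0\setminus P$. So $(\emptyset,P\cup\Lambda)$ is critical in $\mathrm{Cl}(o)$ and hence stable. It differs from the only model.

By (4), there are at least $2^{n_0-3n_0\log k/k}$ such sets $P$. In particular, $|\Sigma_0|\ge(1-o(1))n_0$. The number of atoms therefore satisfies $(1-o(1))n_0\le n\le n_0+O(\sqrt{n_0})$, and the stated bound follows. ∎

### Proof of Theorem 7.1

(1) For a linear order $<$ on $\Sigma$, let $E_<(T,F)$ be the set of atoms $a$ that are blocked at $(T,F)$ by a rule with head $h<a$. This set grows with $T$ and $F$, so
$$o_<(T,F,U,P)_{1,4}=\big(\Gamma(P),\ \Gamma(T)\setminus E_<(T,F)\big)$$
defines a recurrent approximator. Its stable fixpoints are the solutions of $T=\Gamma(P)$ and $P=\Gamma(T)\setminus E_<(T,P^c)$. Models are unblocked, so $o_<$ is faithful.

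Let $(T,P)$ be a consistent stable fixpoint, and suppose that $P\neq\Gamma(T)$. Let $a$ be the least atom of $\Gamma(T)\setminus P$. It is blocked at $(T,P^c)$ by a rule $h\leftarrow A,\mathbf{not}\,B$ with $h<a$. We have $A\subseteq T+a\subseteq\Gamma(T)$ and $B\cap T=\emptyset$, so $h\in\Gamma(T)$. But $h\notin P$, which contradicts the choice of $a$. Hence $P=\Gamma(T)$. By Fact 5.1, $(T,P)$ is a model iff $\mathsf{OB}_P$ is satisfiable.

Take $o_<$ together with the approximator for the reverse order. If a rule blocks $a\in P$ at $(T,P^c)$, then its head lies outside $P$, so it precedes $a$ in one of the two orders. By Lemma 4.1(2), $(T,P)$ is not closed for the corresponding approximator. The two are therefore jointly contrapositive.

(2) For each atom $a$, define a traditional approximator $o_a$ by $o_a(T,Y)_1=\Gamma(Y)$ and
$$o_a(T,Y)_4=\begin{cases}\Gamma(T)\setminus\{a\}&\text{if some rule blocks $a$ at }(T,(Y+a)^c),\\ \Gamma(T)&\text{otherwise.}\end{cases}$$
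This operator is monotone. For a model $(T,P)$, the first component of stable revision is $\Gamma(P)=T$. The iteration of $o_a(T,\cdot)_4$ stays inside $P$ and contains $P\setminus\{a\}$ after one step. If $a\in P$, then $a$ is present after the next step, because the model is unblocked. So $o_a$ is faithful.

If $(T,P)$ is $o_a$-closed and $a\in P$, then $a\in o_a(T,P)_4$ by Lemma 4.1(2), so no rule blocks $a$ at $(T,P^c)$. The approximators $o_a$ are therefore jointly contrapositive.

(3) Use the groups $\{y\}$, $\{z\}$ and $W$, where $|W|=n-2$. Let $\mathcal H$ consist of $\{y\}$, $\{z\}$ and all two-element subsets of $W$, and consider $\mathcal K_{\mathcal H}$. The set $P=\{y,z\}$ is an isolated union. By Lemma 6.4(2), each of the $n-2$ approximations $(\emptyset,P+e)$ with $e\in W$ must fail to be closed for some member of a jointly contrapositive set.

Let $o$ be faithful and traditional, and let $e,f\in W$ be distinct. Both $(\emptyset,P)$ and $(\emptyset,P+e+f)$ are meets of models, so both are $o$-closed. Apply Theorem 4.4 to the second pair, with $Y=P$ and $(T',P')=(\emptyset,P)$. It shows that $(\emptyset,P+e)$ or $(\emptyset,P+f)$ is $o$-closed.

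Thus at most one of the $n-2$ approximations fails to be $o$-closed. A jointly contrapositive set of such approximators must have at least $n-2$ members. ∎
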